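# On Fully Bayesian PCA: The Limit Law of Automatic Dimensionality Selection

Claude

*Autonomous unpublished manuscript*

## Abstract

Fully Bayesian PCA was designed to select its dimension by maximizing the marginal likelihood over the prior variances of the loading vectors. The theory of this procedure has dealt with its approximations. In this paper, we determine what the *exact* maximizer does. The data are Gaussian, and their dimension $L$ and number $M$ grow with $L/M\to\alpha\neq1$. There are finitely many true components, with fixed strengths above the detection threshold. The model has a larger fixed number $H$ of components, and the noise variance is estimated. We prove that the number of surviving surplus components has a limit law, which depends neither on $\alpha$ nor on the signal strengths. This law has a *few-or-all* structure: as $H$ is then increased, either a bounded number of surplus components survive, or no component is pruned at all. The second case has limiting probability above $0.06$. We also show that the surplus variances stay below $\widehat\sigma^2/\sqrt{LM}$, so thresholding at exactly this value recovers the true dimension. The proof controls the marginal likelihood on the whole hyperparameter space, including the critical window that earlier limit theorems for the likelihood process exclude.

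## 1. Introduction

Probabilistic PCA (Tipping & Bishop, 1999) explains data by a few latent variables and isotropic noise. Bishop (1999) gave each loading vector its own prior variance, and proposed to estimate these variances after integrating out both the latent variables and the loading vectors. A component whose variance is estimated to be zero disappears. This effect is called *automatic dimensionality selection* (ADS).

The integral is usually approximated, and the outcome depends on the approximation. Nakajima et al. (2011) compared partially Bayesian PCA (PB-PCA), where learning the variances degenerates, with variational Bayesian PCA (VB-PCA), where it works well. VB-PCA was later proved to recover the true dimension of large matrices when the signals are strong enough (Nakajima et al., 2012; 2015). Nakajima et al. (2012) also remark that its sparsity is rarely observed in rigorous Bayesian estimation.

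The comparison table of Nakajima et al. (2011) has no row for the method being approximated, which we call *empirical fully Bayesian PCA* (EFB-PCA). We ask how many components it keeps, and which variances it gives them. In the large-scale limit of Section 2.2, with a fixed number $H$ of model components, we obtain three answers.

- The number of surviving surplus components and their variances converge in law. The limit is the solution of a least-squares fit of power sums to white noise.
- All surplus components are pruned with a limiting probability $\pi_0\in(0.15,0.42)$ that does not depend on $H$. When $H$ is then increased, either a bounded number of them survive or *all* of them do. The latter case has probability $\pi_\infty>0.06$.
- The surplus variances stay away from the critical value of Baik et al. (2005). Thresholding at this value gives the true dimension, with no tuning constant.

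The closest earlier work is Onatski et al. (2014). For pure noise, they found the limit of the likelihood ratio process, uniformly over spike strengths bounded away from the critical value from below. Our limiting objective is their process. Johnstone & Onatski (2020) discuss the resulting maximum likelihood estimator of a single spike, again restricted to such a range. We remove the restriction, allow true signals, and obtain the convergence of derivatives that is needed to count exact zeros. We then determine the structure of the maximizer. Exact marginal likelihoods of PCA have also been studied with a different prior (Bouveyron et al., 2020) and in fixed dimension (Drton et al., 2026). Those works compare candidate ranks and do not learn a variance for each component.

Section 2 defines the problem, and Section 3 states the results. Sections 4 and 5 prove them. Section 6 compares EFB-PCA with other methods, and Section 7 concludes.

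## 2. Formulation

In this section, we define EFB-PCA and the limit in which we study it.

### 2.1. Empirical Fully Bayesian PCA (EFB-PCA)

The model for the observed matrix $Y\in\mathbb R^{L\times M}$ is
$$Y=BA^\top+\sigma E .$$
Here $A\in\mathbb R^{M\times H}$ and $E\in\mathbb R^{L\times M}$ have independent standard Gaussian entries. The columns of $B\in\mathbb R^{L\times H}$ have independent priors $\mathcal N_L(\boldsymbol 0,c_h^2I_L)$. The marginal likelihood $Z$ is the density of $Y$ with $A$ and $B$ integrated out.

EFB-PCA maximizes $Z$ over all $c_1^2,\dots,c_H^2\ge0$ and $\sigma^2>0$, and selects the dimension
$$\widehat H=\#\{h:\widehat c_h^{\,2}>0\}.$$
We put $n=\sqrt{LM}$ and use the normalized variances
$$\theta_h=n\,c_h^2/\sigma^2 .$$
Their estimates $\widehat\theta_h$ are listed in non-increasing order.

### 2.2. Large-Scale Limit

Throughout, we make the following assumptions.

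- $L,M\to\infty$ with $L/M\to\alpha\in(0,\infty)\setminus\{1\}$.
- The columns of $Y$ are independent $\mathcal N_L(\boldsymbol 0,B^*B^{*\top}+\sigma^{*2}I_L)$, where $B^*$ is deterministic and has fixed rank $r\ge0$.
- The nonzero eigenvalues of $B^*B^{*\top}$ are $\sigma^{*2}\theta_h^*\sqrt{L/M}$, with fixed $\theta_1^*\ge\dots\ge\theta_r^*>1$.

The value $\theta=1$ is the detection threshold, above which a sample eigenvalue separates from the noise.

## 3. Behavior of EFB-PCA

In this section, we state our results, starting with an identity that holds at every matrix size.

### 3.1. Pruned Components and Noise

The characteristic function of $Y$ under the model is
$$T\mapsto e^{-\sigma^2\|T\|_{\rm Fro}^2/2}\prod_h\det(I+c_h^2TT^\top)^{-1/2}.$$
Differentiating it gives the following lemma.

**Lemma 1** *At any point with $c_h^2=0$, we have $\partial Z/\partial(c_h^2)=\partial Z/\partial(\sigma^2)$.*

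Thus, once $\sigma^2$ is optimized, the first derivative in a pruned variance always vanishes. Whether a component is pruned is decided at second order.

### 3.2. Limit Law

Let $\eta_1,\eta_2,\dots$ be independent with $\eta_k\sim\mathcal N(0,2k)$. For $x\in[0,1)^K$, put $p_k(x)=\sum_hx_h^k$ and
$$\Psi(x)=\sum_{k\ge2}\frac{2\eta_kp_k(x)-p_k(x)^2}{4k}.\tag{1}$$
Maximizing $\Psi$ is a weighted least-squares fit of the power sums to the $\eta_k$.

**Lemma 2** *Almost surely, $\Psi$ has a unique non-increasing maximizer $x^K$ in $[0,1)^K$. If $x^K$ has a zero coordinate, then $\eta_2<p_2(x^K)$.*

Let $N_K$ be the number of positive coordinates of $x^K$.

**Theorem 1** *Fix $H>r$ and put $K=H-r$. Under the assumptions of Section 2.2, $Z$ attains its maximum with probability tending to one. For any measurable choice of maximizer, $\widehat\theta_h=\theta_h^*+O_P(n^{-1/2})$ for $h\le r$, and*
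$$\Big(\widehat H-r,\ (\widehat\theta_{r+1},\dots,\widehat\theta_H),\ n\log\frac{\widehat\sigma^2}{\sigma^{*2}}\Big)\ \xrightarrow{d}\ \Big(N_K,\ x^K,\ \eta_1-p_1(x^K)\Big).$$

The coordinates of $x^K$ are less than one and the $\theta_h^*$ exceed one, so the next result follows.

**Corollary 1** *In the setting of Theorem 1, with probability tending to one, exactly $r$ components satisfy $\widehat c_h^{\,2}>\widehat\sigma^2/\sqrt{LM}$.*

### 3.3. Few or All

ADS is meant to make the choice of $H$ harmless, provided that $H$ is large enough. The following theorem shows how far this is true.

**Theorem 2** *(i) The probability $\pi_0=P(N_K=0)$ does not depend on $K\ge1$, and $0.15<\pi_0<0.42$.*

*(ii) Almost surely, exactly one of the following cases holds.*

- *(Few) For all large $K$, $x^K$ is one fixed finite list, padded with zeros.*
- *(All) For all large $K$, $N_K=K$. All but a bounded number of coordinates are equal, and $\sqrt K$ times their common value has a positive limit.*

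*The probability $\pi_\infty$ of the second case satisfies $0.06<\pi_\infty\le1/2$.*

In particular, $N_K/K$ converges to a Bernoulli variable, and the mean of $N_K$ grows linearly in $K$. For growing $H$, such as the common choice $H=\min(L,M)$, we obtain one-sided bounds.

**Corollary 2** *Under the assumptions of Section 2.2, let $H\to\infty$ at any rate, and fix $k\ge0$. The probability that $Z$ has a maximizer with at most $r+k$ positive prior variances is at most $1-\pi_\infty+o(1)$. For $k=0$, it is at most $\pi_0+o(1)$.*

Indeed, such a maximizer also maximizes $Z$ in the model with $r+K$ components, for every fixed $K>k$. Theorem 1 bounds the probability by $P(N_K\le k)+o(1)$, and we let $K\to\infty$.

## 4. Analysis of the Limit Problem

In this section, we prove Lemma 2 and Theorem 2. We write $\Psi(t)$ for the value of (1) at a single coordinate $t$.

### 4.1. Proof of Lemma 2

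*Existence.* Since power sums are nonnegative, appending a coordinate gives
$$\Psi(x,t)\le\Psi(x)+\Psi(t).\tag{2}$$
On $[1-2^{-j},1-2^{-j-1}]$, the centered part of $\Psi(t)$ has variance $O(j)$, and its derivative has standard deviation $O(2^j)$. Its expected supremum there is thus $O(\sqrt j)$, while the mean of $\Psi(t)$ is at most $-cj$. Borell's inequality and the Borel–Cantelli lemma give $\Psi(t)\to-\infty$ as $t\to1$. Hence $\Psi<0$ on $(t_0,1)$ for some random $t_0<1$. By (2), the maximization reduces to the compact set $[0,t_0]^K$.

*Uniqueness.* The maximum is a convex function of each $\eta_k$, and every maximizer supplies the subgradient $p_k/(2k)$. Convex functions are differentiable almost everywhere. Thus, almost surely, all maximizers share $p_2,p_3,\dots$. These are the moments of $\sum_hx_h^2\delta_{x_h}$, so they determine $x$ up to order.

*Strict inequality.* Put
$$D_x(t)=\sum_{k\ge2}(\eta_k-p_k(x))\,t^{k-2},\qquad\text{so that}\quad\frac{\partial\Psi}{\partial x_h}=\frac{x_h}{2}D_x(x_h).\tag{3}$$
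At a maximizer, positive coordinates are zeros of $D_x$, and a zero coordinate requires $D_x(0)\le0$. Equality is excluded by the case $l=2$ of the following claim.

> $(\star)$ For each $l\ge2$, almost surely no finite list $x$ in $(0,1)$, possibly empty, satisfies both $\eta_l=p_l(x)$ and $\sum_{k>l}(\eta_k-p_k(x))x_h^k=0$ for all $h$.

To prove it, fix the multiplicities of the distinct values $t_1<\dots<t_j$ in $x$. The second group of equations is linear in $(\eta_{l+1},\dots,\eta_{l+j})$, with an invertible Vandermonde matrix. It can therefore be written as $(\eta_{l+1},\dots,\eta_{l+j})=g(t_1,\dots,t_j)$, where $g$ is smooth and depends only on the later $\eta_k$. By Sard's theorem, there are almost surely only countably many solutions. They do not depend on $\eta_l$, which has a density. $\square$

### 4.2. Proof of Theorem 2

*The two cases.* We enlarge the domain to pairs $(\mu,x)$ with $\mu\ge0$, $1>x_1\ge x_2\ge\dots\ge0$ and $\sum x_h^2<\infty$. Set $p_2=\mu+\sum x_h^2$, and leave the other $p_k$ unchanged. Convergence means convergence of $p_2$ and of every $x_h$.

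Since $x_h^2\le p_2/h$ and $p_k\le p_2x_1^{k-2}$, all $p_k$ with $k\ge2$ are continuous, and so is $\Psi$. Finite lists with $\mu=0$ are dense, because $\mu$ can be split into many small coordinates. By (2), we may assume $x_1\le t_0$. There $\Psi\le Cp_2-p_2^2/8$, and the sets $\{p_2\le C'\}$ are compact. So a maximizer $(\mu,x)$ exists. It is almost surely unique by the convexity argument above, and hence $x^K\to(\mu,x)$.

Let $D$ be the function (3) at $(\mu,x)$. It is analytic in the unit disc, and it is not identically zero because some $\eta_k$ with $k\ge2$ is negative. The positive $x_h$ are zeros of $D$ in $(0,t_0]$ and are square summable. Their number $m$ is therefore finite. If $\mu=0$, we are in the case (Few).

Suppose that $\mu>0$. Stationarity in $\mu$ gives $D(0)=0$. Moving mass $t^2$ from $\mu$ to a new coordinate $t$ changes $\Psi$ by $D'(0)t^3/6+O(t^4)$. Thus $D'(0)\le0$, and $(\star)$ with $l=3$ gives $D'(0)<0$. For large $K$, $D_{x^K}$ is then strictly decreasing on a fixed neighborhood of zero.

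The coordinate $t_K=x^K_{m+1}$ tends to zero, and it is positive for large $K$ because $\mu>0$. Therefore
$$D_{x^K}(0)>D_{x^K}(t_K)=0,$$
which rules out zero coordinates. All coordinates after the $m$-th equal the unique small zero $t_K$, and $(K-m)t_K^2\to\mu$. This is the case (All).

*Upper bounds.* The case (All) requires $\eta_2=p_2>0$, so $\pi_\infty\le1/2$. By (2) and uniqueness, $N_K=0$ holds exactly when $\Psi(t)\le0$ for all $t\in[0,1)$. This event does not depend on $K$. It implies $\eta_2\le0$ and $\Psi(\sqrt{0.9})\le0$.

These two conditions bound standard Gaussian variables with correlation $\rho<0.538$ by $0$ and by $b\in(0.418,0.419)$. Integrating the derivative of their joint probability with respect to the correlation gives
$$\pi_0\le\tfrac12P\big(\mathcal N(0,1)\le b\big)+\frac{\arcsin\rho}{2\pi}e^{-b^2/2}<0.42 .$$

*Lower bounds.* For $l\in\{2,3\}$, let $\Psi_l(t)$ be the part of $\Psi(t)$ with $k\ge l$. Put $G(t)=\sum_{k>l}\eta_kt^{k-l}/(2k)$, and let $V(t)$ be its variance. Then
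$$\frac{\Psi_l(t)}{t^l}=\frac{\eta_l}{2l}+G(t)-\frac{t^l}{2}\Big(\frac1{2l}+V(t)\Big)\le\frac{\eta_l}{2l}+e_l+G(t)-\frac{V(t)}2,$$
with $e_2=0$ and $e_3=0.014$. To check the inequality, use $V\le t^2/((2l+2)(1-t^2))$. It shows that $(1-t^l)V-t^l/(2l)$ is nonpositive for $l=2$, and is at most $t^2/8-5t^3/48<0.028$ for $l=3$.

For $s\le t$, we have $\operatorname{Cov}(G(s),G(t))\ge V(s)$. Slepian's inequality therefore compares $G$ with Brownian motion at time $V(t)$, which stays below $a+V/2$ with probability $1-e^{-a}$. Hence
$$P(\Psi_l\le0\text{ on }[0,1))\ge\mathbb E\big(1-e^{\eta_l/(2l)+e_l}\big)_+ .$$
The right side exceeds $0.15$ for $l=2$ and $0.12$ for $l=3$. The first value bounds $\pi_0$. If $\Psi_3\le0$ and, independently, $\eta_2>0$, the enlarged problem is maximized by $(\mu,x)=(\eta_2,0)$. Thus $\pi_\infty>0.06$. $\square$

## 5. Analysis of the Marginal Likelihood

In this section, we prove Theorem 1. We localize the maximizer by tests and smoothness bounds, in the manner of Ibragimov & Has'minskii (1981), and then identify the local limit. The main difficulty is the region $\theta_h\approx1$.

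### 5.1. Preliminaries

By scaling, let $\sigma^*=1$. Put $v=n\log\sigma^2$ and $\vartheta=(v,\theta)$. Then $Z_\vartheta$ is the density of the law $P_\vartheta$ of
$$Y=\sigma\Big(E+\sum_h\sqrt{\theta_h/n}\;\boldsymbol b_h\boldsymbol a_h^\top\Big),\tag{4}$$
where $\boldsymbol a_h$ and $\boldsymbol b_h$ are standard Gaussian. It depends on $Y$ only through the eigenvalues $\lambda_1\ge\dots\ge\lambda_L$ of $YY^\top$. We pad $\theta^*$ with zeros, and write $P_*$ and $Z_*$ for $\vartheta=(0,\theta^*)$.

Let $Q_t$ be the law of the eigenvalues when
$$Y=\Sigma_t^{1/2}E,\qquad\Sigma_t=I+(L/n)\operatorname{diag}(t_1,\dots,t_H,0,\dots,0).\tag{5}$$
The true law is $Q_{\theta^*}$. Given the $\boldsymbol b_h$, the eigenvalues under $P_{0,\theta}$ follow $Q_t$, where $t$ is the spectrum of $(\sqrt{\theta_h\theta_{h'}}\,\boldsymbol b_h^\top\boldsymbol b_{h'}/L)_{h,h'}$. For bounded $\theta$, with both vectors sorted,
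$$P(\|t-\theta\|>sn^{-1/2})\le Ce^{-cs}.\tag{6}$$
The Kullback–Leibler divergence from $Q_{\theta^*}$ to $Q_t$ is bounded when $t-\theta^*=O(n^{-1/2})$. Hence, for events determined by the eigenvalues,
$$Q_{\theta^*}\text{ is contiguous to }P_{0,\theta}\quad\text{whenever }\theta-\theta^*=O(n^{-1/2}).\tag{7}$$

Define
$$z(w)=L+M+n(w+w^{-1}),\qquad X(w;Y)=-\log\big|\det(I-YY^\top/z(w))\big| .$$
For small $w$, write $X(w;Y)=\sum_kX_k(Y)w^k/k$. Up to a constant, $X_k=\sum_i2T_k((\lambda_i-L-M)/(2n))$, where $T_k$ is the Chebyshev polynomial.

Below, $D$ denotes an arbitrarily large exponent, and "w.o.p." means with probability $1-O(n^{-D})$ for every $D$. We use four known results, in which $\delta>0$ is arbitrary.

**Proposition 1** *(Bloemendal et al., 2016, Theorem 2.3) Let $t$ be bounded and sorted, with exactly $s$ coordinates at least $1+\min(L,M)^{-1/3}$. Under $Q_t$, w.o.p. uniformly in $t$,*
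$$|\lambda_h-z(t_h)|\le n^{1/2+\delta}(t_h-1)^{1/2}\quad(h\le s),\qquad|\lambda_{s+1}-z(1)|\le n^{1/3+\delta}.$$

**Proposition 2** *(Rigidity; Pillai & Yin, 2014) Let $\nu$ be the Marchenko–Pastur law with ratio $L/M$ and mean $M$. Under $Q_0$, w.o.p. the Kolmogorov distance between $\nu$ and the empirical law of the $\lambda_i$ is at most $n^{\delta-1}$.*

**Proposition 3** *(Bai & Silverstein, 2004) Under $Q_0$, the sequence $(X_k-\mathbb EX_k)_k$ converges to $(\eta_k)_k$ in finite-dimensional distributions.*

**Proposition 4** *(Onatski et al., 2014, Theorem 3) Under $Q_0$, the process $\log(dQ_t/dQ_0)$ converges weakly in $C([0,1-\delta]^K)$ to a Gaussian process. Its variance at $t$ is $\sum_{k\ge1}p_k(t)^2/(2k)$, and its mean is minus half of this.*

By interlacing, Proposition 2 also holds under $Q_t$. It is the only place where $\alpha\ne1$ is used. For $0<w<1$ and $z=z(w)$, the standard formulas for $\nu$ read
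$$\int\frac{z\,d\nu}{z-\lambda}=1+\frac{wM}{n},\qquad L\int\log\Big(1-\frac\lambda z\Big)d\nu=\psi(w),\tag{8}$$
where
$$\psi(w)=nw-M\log(1+wL/n)-L\log(1+wM/n).$$
For all $w>0$, differentiation gives $\psi'(w)=nw\,z'(w)/z(w)$.

### 5.2. The Log-Determinant

The first lemma is the usual finite-rank reduction (cf. Benaych-Georges & Nadakuditi, 2011). For $z=z(w)>\|E\|_{\rm op}^2$, let $W$ be the upper-left $H\times H$ block of $(n/M)\{z(z-EE^\top)^{-1}-I\}$. Put $S=\operatorname{diag}(t)^{1/2}W\operatorname{diag}(t)^{1/2}$.

**Lemma 3** *For $Y$ in (5),*
$$X(w;Y)=X(w;E)-\log|\det(I-S)|,\tag{9}$$
*and $YY^\top$ has as many eigenvalues above $z$ as $S$ has above one. For $0<w\le1-n^{-1/50}$ and $s\ge1$, we have $z>\|E\|_{\rm op}^2$ and*
$$\|W-wI\|\le s(1-w)^{-2}n^{-1/2},$$
*except with probability $Ce^{-cs^2}+O(n^{-D})$.*

*Proof.* Write
$$z-YY^\top=\Sigma_t^{1/2}\{(z-EE^\top)-z(I-\Sigma_t^{-1})\}\Sigma_t^{1/2}.$$
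Taking a Schur complement gives the statements on the determinant and the inertia. By Proposition 1, w.o.p. $z(z-EE^\top)^{-1}$ is positive definite with norm $O((1-w)^{-2})$. By Proposition 2 and (8), its normalized trace is $1+wM/n+o(n^{-1/2})$. Its eigenvectors are Haar distributed, so concentration on the sphere gives the bound on $W$. $\square$

The Taylor coefficients of $W$ in $w$ converge in probability to those of $wI$, by the Marchenko–Pastur law. Thus (9) gives, for bounded $t$,
$$X_k(Y)-X_k(E)=p_k(t)+o_P(1).\tag{10}$$

Put $w_j=1-2^{-j}$ for $1\le j\le J=\lfloor\log_2n^{1/100}\rfloor$.

**Lemma 4** *There are numbers $m_j$ such that*
$$P(|X(w_j;E)-m_j|>s)\le2e^{-cs^2/j}+O(n^{-D}).$$

*Proof.* By transposition, assume $L\le M$. We use the bidiagonal model (Dumitriu & Edelman, 2002). Let $\mathcal T$ be the symmetric tridiagonal matrix of size $2L$ with zero diagonal and independent off-diagonal entries $\xi_i\sim\chi_{d_i}$, where $(d_i)=(M,L-1,M-1,L-2,\dots)$. With $z=z(w_j)$, the variable $X(w_j;E)$ has the law of $X=-\log|\det(I-\mathcal T/\sqrt z)|$.

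W.o.p., $\xi$ lies in the convex set $\{0\le\xi_i\le\sqrt{d_i}+\log n\}$. On this set,
$$\frac{\partial X}{\partial\xi_i}=\frac2{\sqrt z}\sum_{k\ge1}\big((\mathcal T/\sqrt z)^k\big)_{i,i+1}.$$
Each term is a sum over paths with nonnegative weights. It increases if $\mathcal T$ is replaced by the infinite matrix with alternating entries $a=\sqrt M+\log n$ and $b=\sqrt L+\log n$. For $k\le i/2$, we may use $b=\sqrt{L-i/4}+\log n$ instead. The entries of the $k$-th power of the infinite matrix are at most
$$\frac1{2\pi}\int_0^{2\pi}|a+be^{\mathrm i\varphi}|^kd\varphi\le C(a+b)^k/\sqrt k .$$
We have $(a+b)/\sqrt z\le1-c4^{-j}$ in general, and $(a+b)/\sqrt z\le1-c(4^{-j}+i/n)$ for $k\le i/2$. Summing over $k$ gives
$$\Big|\frac{\partial X}{\partial\xi_i}\Big|\le\frac C{\sqrt n}\Big\{(4^{-j}+i/n)^{-1/2}+2^je^{-c4^{-j}i}\Big\}.$$
Hence $\|\nabla X\|^2\le Cj$ on the convex set. Extend $X$ with the same Lipschitz constant. Since $\xi$ is a 1-Lipschitz function of a Gaussian vector, Gaussian concentration finishes the proof. $\square$

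### 5.3. Smoothness in the Hyperparameters

Let $0<\varepsilon<1/30$, to be chosen later. From now on, constants $C$ may depend on $\varepsilon$, but constants $c$ do not. Put
$$\tau=n^{-1/3+\varepsilon},\qquad\kappa(\theta)=\max(1-\theta,\tau),\qquad\Delta(\theta)=\begin{cases}\kappa(\theta)^{1+10\varepsilon},&\theta\le1+3\tau,\\(1+\theta)n^{-1/2},&\theta>1+3\tau.\end{cases}$$
The next lemma says that $Z$ is smooth in $\theta_h$ on the scale $\Delta(\theta_h)$. Near the critical value, this scale is much longer than the obvious scale $n^{-1/2}$.

**Lemma 5** *For each $N$, uniformly in $\vartheta$,*
$$\int|\partial_v^NZ_\vartheta|\,dY\le C,\qquad\int|\partial_{\theta_h}^NZ_\vartheta|\,dY\le C\Delta(\theta_h)^{-N}.$$

*Proof.* The $N$-th derivative at $s=1$ of the density of $\mathcal N_d(\boldsymbol 0,sI)$ has $L^1$ norm $O(d^{N/2})$. Condition on the loading vectors in (4) and whiten $Y$. Changing $v$ rescales $n^2$ coordinates at rate $1/n$. Changing $\theta_h$ rescales $M$ coordinates at rate at most $(1+\|\boldsymbol b_h\|^2/n)/(1+\theta_h)$. This proves the first bound, and the second for $\theta_h>1+3\tau$.

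Now let $\theta=\theta_h\le1+3\tau$ and $\kappa=\kappa(\theta)$. Convolution with the other components is a contraction in $L^1$. It therefore suffices to treat the density $f_\theta$ of $E+\sqrt{\theta/n}\,\boldsymbol b\boldsymbol a^\top$. Put $\theta_0=1-\kappa/2$ if $\theta<1-\tau$, and $\theta_0=1+4\tau$ otherwise. Let $Y_0=E+\sqrt{\theta_0/n}\,\boldsymbol b\boldsymbol a^\top$.

*Step 1: truncation.* We find an event $\Omega$ that holds w.o.p. and is invariant under $(\boldsymbol a,E)\mapsto(-\boldsymbol a,-E)$. The sub-probability density $g$ of $Y_0$ on $\Omega$ will satisfy
$$\int g^2/f_0\le e^{2\beta},\qquad\beta=C\kappa^{-10\varepsilon}\ge1 .\tag{11}$$

Suppose first that $\theta_0=1-\kappa/2$. By transposition, assume $L\le M$. Put $s=1-\kappa/4$ and $\Omega=\{\theta_0\|\boldsymbol b\|^2\le sL\}$. Let $\varrho$ be the cosine between two independent copies of $\boldsymbol b$, so that $\varrho^2\sim\mathrm{Beta}(\frac12,\frac{L-1}2)$. A Gaussian integral and Bernoulli's inequality give
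$$\int\frac{g^2}{f_0}\le\mathbb E\Big(1-\frac LMs^2\varrho^2\Big)^{-M/2}\le\mathbb E(1-s^2\varrho^2)^{-L/2}=(1-s^2)^{-1/2},$$
which implies (11).

Suppose next that $\theta_0=1+4\tau$, and put $w=1-10\tau$. Let $\Omega$ require that $\|\boldsymbol a\|^2-M$ and $\|\boldsymbol b\|^2-L$ be at most $n^{1/2+\varepsilon}$ in absolute value, and that
$$\lambda_1\le z(w)-n\tau^2,\qquad X(w;Y_0)\le-\psi(w)+n^{2\varepsilon}.\tag{12}$$
This holds w.o.p. by (6), (8) and Propositions 1 and 2. Put $y=\theta_0/n$. Where (12) holds, $g/f_0$ is the integral of
$$\exp\big(\sqrt y\,\boldsymbol b^\top Y\boldsymbol a-y\|\boldsymbol a\|^2\|\boldsymbol b\|^2/2\big)$$
over the allowed Gaussian vectors, and elsewhere it is zero. For the allowed vectors,
$$y\|\boldsymbol a\|^2\|\boldsymbol b\|^2=y(L\|\boldsymbol a\|^2+M\|\boldsymbol b\|^2-LM)+O(n^{2\varepsilon}).$$
The integral becomes Gaussian, with precisions $1+yL$ for $\boldsymbol a$ and $1+yM$ for $\boldsymbol b$. Their product is $y\,z(\theta_0)$.

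Multiply the first precision by $1+q=z(w)/z(\theta_0)$, where $0<q=O(\tau^2)$. On the allowed set, this costs a factor $\exp\{(1+yL)qM/2+O(1)\}$. Integrating over all $\boldsymbol a,\boldsymbol b$ and using $n\tau^3=n^{3\varepsilon}$, we get
$$2\log(g/f_0)\le\psi(\theta_0)+nq+X(w;Y)+O(n^{3\varepsilon}).$$
By the formula for $\psi'$,
$$\psi(\theta_0)-\psi(w)+n\log(1+q)=n\int_w^{\theta_0}(s-1)\frac{z'(s)}{z(s)}\,ds=O(n\tau^3).$$
With (12), this gives $g/f_0\le\exp(Cn^{3\varepsilon})$. Since $n^{3\varepsilon}\le\tau^{-10\varepsilon}$, (11) follows.

*Step 2: interpolation.* This step adapts the complex interpolation argument for Markov semigroups (Stein, 1970). For fresh noise $E'$, the matrix $\rho Y_0+\sqrt{1-\rho^2}E'$ has density $f_{s\theta_0}$, where $s=\rho^2$. Split this density as $g_s+e_s$, according to $\Omega$ and its complement. We need derivatives at $s_0=\theta/\theta_0\le1-\kappa/2$.

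Fix a function $\phi$ with $|\phi|\le1$, and put $\Gamma(s)=\int\phi\,g_s$. Since $g$ is even, the Hermite expansion of $g/f_0$ has only even degrees. Passing to $g_s$ multiplies the part of degree $2k$ by $s^k$. By (11), $\Gamma$ is therefore analytic and bounded by $e^\beta$ in the unit disc. Also, $|\Gamma|\le1$ on $[0,1)$.

Apply the two-constants theorem in the two halves of the disc $|s-s_0|<\kappa/3$. It gives $|\Gamma|\le C$ for $|s-s_0|\le\kappa/(6\beta)$. (If $\theta\le1/2$, then $\beta$ is bounded and this is immediate.) Cauchy's estimate yields
$$\|\partial_s^Ng_s\|_1\le C(\beta/\kappa)^N\quad\text{at }s=s_0 .$$

Finally, for $\rho^2\le1-\kappa/2$, the $m$-th derivative in $\rho$ of the density of $\mathcal N(\rho Y_0,(1-\rho^2)I)$ has $L^1$ norm at most $C((n+\|Y_0\|_{\rm Fro})/\kappa)^m$. By the Cauchy–Schwarz inequality, each $\rho$-derivative of $e_{\rho^2}$ is $O(n^{-D})$ in $L^1$. This function is even in $\rho$, so its $N$-th derivative in $s$ is bounded by the supremum of its $2N$-th derivative in $\rho$. $\square$

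### 5.4. Localization of the Maximizer

For sorted $\theta$, define
$$u_h=\sqrt n\log\frac{1+\theta_h}{1+\theta_h^*}\quad(h\le r),\qquad\omega=1+|v|+\|u\|+\log(1+\theta_1).$$

**Lemma 6** *There is $c_0>0$, independent of $\varepsilon$, with the following property. For each $\delta>0$, there are events $\mathcal A$ with $\liminf P_*(\mathcal A)\ge1-\delta$ such that, for all $\vartheta$ with sorted $\theta$:*

*(a) $P_\vartheta(\mathcal A)\le C\omega^{-D}$;*

*(b) $P_\vartheta(\mathcal A)\le Cn^{-D}$ if $\theta_{r+1}\ge1+3\tau$;*

*(c) $P_\vartheta(\mathcal A)\le C\kappa(\theta_{r+1})^{c_0}$ if $\theta_{r+1}\le1+3\tau$.*

*Proof.* Fix $j_0\ge1$ with $w_{j_0}\theta_h^*>1$ for all $h\le r$. For a large constant $R$, let $\mathcal A$ be the intersection of

- $\mathcal A_1$: $\big|\|Y\|_{\rm Fro}^2-n^2\big|\le Rn$;
- $\mathcal A_2$: $|\lambda_h-z(\theta_h^*)|\le R\sqrt n$ for $h\le r$;
- $\mathcal A_3$: $\lambda_{r+1}\le z(1)+n\tau^2$;
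- $\mathcal A_4$: $X(w_j;Y)\le m_j+j/4+R$ for $j_0\le j\le J$.

Let $\theta$ be bounded, and let $\zeta$ range over a compact subset of $(1,\infty)$. Lemma 3 at $w=1/\zeta$ and (6) show that, under $P_{0,\theta}$,
$$P\big(\operatorname{sign}(\lambda_h-z(\zeta))\ne\operatorname{sign}(\theta_h-\zeta)\big)\le Ce^{-c\sqrt n|\theta_h-\zeta|}+O(n^{-D}).\tag{13}$$
Under $P_*$, the events $\mathcal A_1$, $\mathcal A_2$ and $\mathcal A_3$ have probability close to one by $\chi^2$ tails, (13) and Proposition 1, respectively. Lemma 3 gives $X(w_j;Y)\le X(w_j;E)+C$ w.o.p. Lemma 4 and a union bound over $j$ then handle $\mathcal A_4$.

(a) For large $n$, on $\mathcal A$ we have $\lambda_1\le C_1n$, $\sum_{i>H}\lambda_i\ge n^2/2$ and $\sum_i\lambda_i\le2n^2$, where $C_1$ does not depend on $R$ or $\varepsilon$. Under $P_\vartheta$, in the stochastic order,
$$\lambda_1\ge\sigma^2\theta_1\chi_L^2\chi_M^2/n,\qquad\sum_{i>H}\lambda_i\le\sigma^2\chi^2_{LM}\le\sum_i\lambda_i .$$
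Put $\Theta=\max(\sigma^2,\sigma^{-2},\sigma^2\theta_1)$. If $\Theta$ exceeds a large constant, then $P_\vartheta(\mathcal A)\le\Theta^{-cn}$ and $\omega\le Cn\log\Theta$, which gives all three claims. So we assume that $\Theta$ is bounded. Then $\chi^2$ tails give
$$P_\vartheta(\mathcal A_1)\le Ce^{-c|v|}.\tag{14}$$

It remains to treat large $\|u\|$ with $|v|\le\|u\|$. Note that $\|u\|=O(\sqrt n)$. Take $h$ with the largest $|u_h|$. Choose $\zeta$ between $\theta_h^*$ and $\theta_h$, at distance $\frac12\min(|\theta_h-\theta_h^*|,\theta_r^*-1)$ from $\theta_h^*$. Then
$$|z(\zeta)-z(\theta_h^*)|\ge c\|u\|\sqrt n,\qquad\sigma^2z(\zeta)=z(\zeta)+O(\|u\|).$$
Applying (13) to $Y/\sigma$ gives $P_\vartheta(\mathcal A_2)\le C\|u\|^{-D}$.

(b) By (14), assume $|v|\le n^\varepsilon$. W.o.p., $t_{r+1}\ge1+2\tau$. Proposition 1 then gives $\lambda_{r+1}\ge z(1)+3n\tau^2-O(|v|)$, so $\mathcal A_3$ fails.

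(c) Write $\kappa=\kappa(\theta_{r+1})$, and let $j$ be the largest integer with $2^{-j}\ge\kappa^{1/50}$. Then $j\le J$, and we may assume $j\ge j_0$. It suffices to prove the bound $Ce^{-cj}+O(n^{-D})$. By (a) and (14), assume $\|u\|\le n^{1/4}$ and $|v|\le c_1j$, with $c_1$ small.

Define $w'\in(0,1)$ by $z(w')=z(w_j)/\sigma^2$. Then $w'=w_j+o(2^{-j})$ and $X(w_j;Y)=X(w';Y/\sigma)$. By Proposition 2 and (8), the derivative of $X(\cdot\,;E)$ with respect to $\log z$ is w.o.p. $O(n)$ between these points. Thus $X(w';E)=X(w_j;E)+O(|v|)$.

W.o.p., every $|1-t_hw'|$ is bounded above and is at least $c2^{-j}$. Moreover, $1-t_{r+1}w'\le3\cdot2^{-j}$ and $\|W-w'I\|\le n^{-1/4}$. Hence (9) gives
$$X(w_j;Y)\ge X(w_j;E)+j\log2-O(1+|v|),$$
where the implied constant does not depend on $\varepsilon$. For small $c_1$, the event $\mathcal A_4$ therefore requires $X(w_j;E)\le m_j-j/4+C$. Lemma 4 gives the bound. $\square$

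We call a set $\{\max_h|u_h|\le R',\ |v|\le R',\ x\in[0,1-1/R']^K\}$ a *box*, where $x=(\theta_{r+1},\dots,\theta_H)$.

**Lemma 7** *For each $\delta>0$, there is a box such that, with $P_*$-probability at least $1-\delta$ for large $n$, we have $Z_\vartheta<Z_*/2$ at all sorted $\vartheta$ outside the box.*

*Proof.* We use the anisotropic Sobolev inequality on $[0,1]^d$ (Besov et al., 1978, Section 10): for $N>d+m$,
$$\|f\|_{C^m}\le C\Big(\|f\|_1+\sum_{i=1}^d\|\partial_i^Nf\|_1\Big).\tag{15}$$
It involves no mixed derivatives, so Lemma 5 is enough to apply it.

Cut the $v$-axis into unit intervals. Cut every $\theta$-axis in the same way into intervals of length comparable to $\Delta$, with a cut at $1+3\tau$. Consider the product cells whose $\theta$-intervals are in non-increasing order. Sorting preserves each such cell, and $\omega$ and $\kappa(\theta_{r+1})$ vary on it by bounded factors.

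Let $P_{\mathcal C}$ be the supremum of $P_\vartheta(\mathcal A)$ on a cell $\mathcal C$. Take $d=H+1$ and $N=2d$. Apply (15) on subcells of relative side $\rho=P_{\mathcal C}^{1/N}$, and integrate over $Y\in\mathcal A$. By Lemma 5,
$$\int_{\mathcal A}\sup_{\mathcal C}Z_\vartheta\,dY\le C\rho^{-d}(P_{\mathcal C}+\rho^N)\le CP_{\mathcal C}^{1/2}.\tag{16}$$

At most $C(ns)^d$ cells meet $\{\omega\le s\}$. By Lemma 6(a,b), the cells with $\theta_{r+1}\ge1+3\tau$ or $\omega\ge n^{1/4}$ contribute $o(1)$ in total.

The other cells have sides of order one in $(u,v)$. When $\kappa(\theta_{r+1})$ is of order $2^{-j}$, there are at most $C2^{10\varepsilon Kj}$ choices for the last $K$ intervals. By Lemma 6(a,c), their contributions are dominated by the terms of
$$C\sum_{(u,v)\in\mathbb Z^{r+1}}\ \sum_{j\ge0}(1+\|u\|+|v|)^{-D/4}\,2^{(10\varepsilon K-c_0/4)j}.$$
Choose $\varepsilon<c_0/(40K)$. This series converges and does not depend on $n$. So the sum of (16) over the cells not contained in a large box is arbitrarily small. Markov's inequality under $P_*$, applied to $1_{\mathcal A}\sup Z_\vartheta/Z_*$, finishes the proof. $\square$

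### 5.5. Local Limit

Put $\Lambda_n(u,v,x)=Z_{u,v,x}/Z_*$, and define
$$\Phi(v,x)=\Psi(x)+\frac{2\eta_1q-q^2}{4},\qquad q=v+p_1(x).$$

**Lemma 8** *Under the true law, $\Lambda_n$ is tight in $C^2$ on every box. Every subsequential limit has the form*
$$\Lambda(u,v,x)=\Lambda(u,0,0)\,e^{\Phi(v,x)},\qquad\Lambda(0,0,0)=1 .$$

*Proof.* Lemma 5 and (15) bound the $P_*$-expectation of $\|\Lambda_n\|_{C^3}$. Tightness in $C^2$ follows, and it passes to the true law by (7).

Put $\eta_k(Y)=X_k(Y)-\mathbb EX_k(E)-p_k(\theta^*)$. By Proposition 3 and (10), these variables converge to $(\eta_k)$ under the true law and under $P_{u,0,0}$. Let $\Phi_n$ be $\Phi$ with $\eta_k(Y)$ in place of $\eta_k$, truncated at $k\le k_n$. We let $k_n\to\infty$ slowly enough for the countably many limits below, which are taken at a dense set of points $(u,v,x)$.

We use the following fact, which is proved by truncation. Suppose that $\ell_n\ge0$ is uniformly integrable, and that $\ell_n-F_n(Y)\to0$ in probability. Then $\mathbb E[\ell_n\mid Y]-F_n(Y)\to0$ in probability.

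*Surplus components without signal.* Let $\ell(E)$ be the density, relative to pure noise, of the model with variances $x$ and $\sigma=1$. It is the average of $dQ_t/dQ_0$ over the random $t$ in (6). By Proposition 4, it has the same limit law as $e^{\Phi(0,x)}$. This law has mean one, so $\ell$ is uniformly integrable.

Let $(\ell_\infty,\eta)$ be a joint subsequential limit of $\ell$ and the centered $X_k(E)$. By (10), tilting by $\ell_\infty$ shifts each $\eta_k$ by $p_k(x)$. This means that $\mathbb E[\ell_\infty\mid\eta]=e^{\Phi(0,x)}$. The variables $\ell_\infty$ and $e^{\Phi(0,x)}$ have the same finite second moment, so they are equal.

*Adding the signal.* Under $P_{u,0,0}$, write $Y=E+U$ as in (4). Bayes' rule gives
$$Z_{u,0,x}(Y)/Z_{u,0,0}(Y)=\mathbb E[\ell(E)\mid Y].$$
Expand $X_k(E+U)-X_k(E)$. Each term is a product of bilinear forms of words in $E/\sqrt n$ and its transpose, evaluated at the vectors $\boldsymbol a_h/\sqrt n$ and $\boldsymbol b_h/\sqrt n$. The difference thus converges in probability to a constant. Comparing limit laws shows that this constant is $p_k(\theta^*)$. Hence $\ell(E)-e^{\Phi_n(0,x)}\to0$, and the fact above gives
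$$Z_{u,0,x}/Z_{u,0,0}-e^{\Phi_n(0,x)}\to0\quad\text{in }P_{u,0,0}\text{-probability}.\tag{17}$$

*Changing the noise variance.* Under $P_{u,0,x}$, condition on the loading vectors and use the representation (5). The likelihood ratio of $v$ to $0$ is $\exp(v\xi/2-v^2/4+o_P(1))$, where
$$\xi=(\|E\|_{\rm Fro}^2-n^2)/n=\eta_1(Y)-p_1(x)+o_P(1).$$
Its limit has mean one, so the same fact gives
$$Z_{u,v,x}/Z_{u,0,x}-e^{\Phi_n(v,x)-\Phi_n(0,x)}\to0\quad\text{in }P_{u,0,x}\text{-probability}.\tag{18}$$

The limit of the ratio in (17) is positive, so $P_{u,0,0}$ is contiguous to $P_{u,0,x}$. With (7), both (17) and (18) hold under the true law. They identify $\Lambda$ on a dense set, and hence everywhere. $\square$

### 5.6. Proof of Theorem 1

By Lemma 7 and (7), with probability arbitrarily close to one, maximizers exist and all sorted maximizers lie in a fixed box. This proves the claim for $h\le r$. Enlarge the box so that, with probability close to one, it also contains the maximizer $(\eta_1-p_1(x^K),x^K)$ of $\Phi$.

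Apply Lemma 8 on a still larger box. Passing to a subsequence and using Skorokhod's representation, we may assume that $\Lambda_n\to\Lambda$ in $C^2$ almost surely. Any limit point of the maximizers maximizes $\Lambda$, and there $\Lambda(u,0,0)\ge1$. By the product form and Lemma 2,
$$(\widehat v,\widehat x)\to(\eta_1-p_1(x^K),\,x^K).$$

It remains to show that a surplus variance with limit zero is eventually *exactly* zero. Suppose that $s_n=n\widehat c_h^{\,2}\to0$, with $s_n>0$ along a subsequence. Keep the other prior variances fixed, and let $f_n(s)$ be $\log Z$ on the path
$$c_h^2=s/n,\qquad\sigma^2=\widehat\sigma^2+(s_n-s)/n,\qquad0\le s\le s_n .$$
Lemma 1 gives $f_n'(0)=0$.

In the local coordinates, the velocity of this path tends to $+1$ in the vanishing coordinate of $x$, to $-1$ in $v$, and to $0$ in the others. Its acceleration tends to zero. The limiting direction preserves $q=v+p_1(x)$. By the $C^2$ convergence, (3) and Lemma 2,
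$$f_n''(s)\to\tfrac12\big(\eta_2-p_2(x^K)\big)<0$$
uniformly on $[0,s_n]$. Thus $f_n(s_n)<f_n(0)$ for large $n$, which contradicts maximality. Therefore $\widehat H-r\to N_K$. The limit law does not depend on the subsequence, and the theorem follows. $\square$

## 6. Discussion

In this section, we compare EFB-PCA with related methods.

### 6.1. Comparison with VB-PCA

In the column-wise VB solution of Nakajima et al. (2011), a component with small $c_h^2$ has zero posterior mean. It raises the free energy by $LMc_h^2/(2\sigma^2)$ to first order, whatever the data. By Lemma 1, the exact free energy has no such term once $\sigma^2$ is optimized. The first-order force that holds a VB component at zero is therefore created by the independence constraint.

This force also puts the threshold of empirical VB-PCA strictly above the detection threshold (Nakajima et al., 2015). Corollary 1 covers every fixed strength above the detection threshold. Eigenvalue tests reach the same range when their level is sent to zero at a suitable rate (Kritchman & Nadler, 2009). Corollary 1 needs no such choice.

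### 6.2. Why All Components Can Survive

In linear regression, exact empirical Bayes is known to retain an irrelevant group of variables with positive probability (Aravkin et al., 2014). In PCA, the surplus components are interchangeable and can cooperate. A group of $K$ components of size $\sqrt{\mu/K}$ adds $\mu$ to $p_2$ and almost nothing to the higher power sums, while $\sigma^2$ absorbs its effect on $p_1$. It can thus fit a sample spectrum that happens to be slightly too wide without adding skewness, and every further component improves this fit.

The mass $\mu$ is analogous to the continuous part of a pattern maximum likelihood distribution (Orlitsky et al., 2004).

## 7. Conclusion

We derived the limit law of the dimension selected by exact empirical Bayes in PCA. Table 1 places the result beside the earlier findings.

*Table 1.* Outcome of learning the prior variances. The last two rows assume Section 2.2 and fixed $H>r$.

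| Method | Selected dimension |
|---|---|
| PB (Nakajima et al., 2011) | Trivial global solution |
| VB (Nakajima et al., 2015) | $r$ in the limit, for sufficiently strong signals |
| Exact | $r+N_K$ in the limit; few or all as $K\to\infty$ |
| Exact, thresholded at $\widehat\sigma^2/\sqrt{LM}$ | $r$ in the limit |

When $H$ grows with the matrix, we have proved only the bounds of Corollary 2. The full limit law in that regime remains open, as do the exact values of $\pi_0$ and $\pi_\infty$. We have also not addressed how to compute the exact maximizer.
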